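# Approximating the Multiple Steiner TSP with Order constraints for bounded genus and boundedly many terminals per demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Multiple Steiner TSP with Order constraints, which arises in the design of survivable optical networks. Each demand is a cyclic sequence of terminals. One seeks a cheapest subgraph containing, for every demand, a simple cycle through its terminals in that order. Suppose that the graph has $n$ nodes and bounded Euler genus, and that each demand has a bounded number of terminals. We show that the linear relaxation with one variable per cycle then has integrality gap $O(\log^2 n)$, whatever the number of demands. With the recent algorithm of Zhao and Xiao for shortest disjoint paths, this gives a deterministic polynomial-time $O(\log^2 n)$-approximation under the same assumptions. The result extends to all demands made of boundedly many disjoint paths with prescribed ends. The planar case with four terminals per demand is already as hard to approximate as Vertex Cover.

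*Keywords:* Survivable network design, Steiner TSP, order constraint, disjoint paths, planar graphs, approximation algorithm.

# 1 Introduction

In an IP-over-WDM network, a demand is protected by two logical paths, and these must remain node-disjoint in the optical layer. The optical network must therefore contain a simple cycle visiting certain switches, the *terminals* of the demand, in a given cyclic order. A link is paid for once, however many demands use it. Borne, Mahjoub and Taktak [4] studied the problem of finding a cheapest such network. It is called the *Multilayer Survivable Optical Network Design* problem (MSOND problem), or the Multiple Steiner TSP with Order constraints. Its complexity, its polytope and its exact solution are investigated further in [11,16].

With two terminals per demand, the problem is one of node connectivity and has a 2-approximation [10]. Good approximations are known for many other requirements expressed by cuts [1,5,6,7]. From four terminals on, the order matters and feasibility is no longer a cut condition. A single demand then contains the shortest two disjoint paths problem. Zhao and Xiao [19] recently gave a polynomial algorithm for shortest disjoint paths with any fixed number of pairs, which solves one demand of bounded size. This leaves the question that makes MSOND a design problem: how should many demands share their links? Routing the demands separately loses a factor up to their number. To our knowledge, no guarantee better than such linear bounds was known, even for planar graphs with four terminals per demand.

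We obtain the ratio $O(\log^2 n)$ for any number of demands, provided that the Euler genus and the number of terminals per demand are bounded. The main step divides the graph, for each demand, into $O(\log n)$ pieces with boundedly many entry nodes. The division depends on the demand. Nevertheless, each node lies in only $O(\log n)$ distinct pieces over all demands. In each piece we can then afford every connection pattern that some demand uses often enough in the linear relaxation.

The proof borrows several known tools: region growing [12], layering [3], tree–cotree decompositions [9], balanced clusterings of trees [2] and irrelevant nodes [13,18]. Rounding along a balanced decomposition was used for group connectivity in graphs of bounded treewidth in [5]. Our gates (Lemma 3.6) serve the same purpose as the combing lemma of [14], but have a special form that lets different demands share pieces.

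Section 2 gives the formulation and the main theorem. In Section 3, we associate regions and gates with a fractional solution. Section 4 constructs the pieces. Section 5 contains the rounding and the hardness result.

# 2 Notations and formulation

Let $G=(V,E)$ be a simple graph with $n$ nodes and nonnegative rational costs on its edges. Node costs are also allowed. Let $K$ be a nonempty set of demands. A demand $k\in K$ is a list of at most $t$ pairs of distinct nodes, called its *sections*. The ends of the sections are its terminals. A *routing* of $k$ consists of distinct paths, one joining the ends of each section, such that no inner node of a path is a terminal of $k$ or lies on another path.

We look for a cheapest subgraph containing a routing of every demand, and we assume that one exists. The MSOND problem is the case where the sections are the pairs of successive terminals of a cyclic sequence.

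We suppose that $G$ has Euler genus at most $g$. Throughout, $t$ and $g$ are fixed, and the constants in $O(\cdot)$ depend only on them.

Embed $G$ in a closed connected surface $\Sigma$ of Euler genus at most $g$ [17]. Add edges to make the embedding cellular, and take the second barycentric subdivision. We obtain a simplicial triangulation $H$ of $\Sigma$ with $N=O(n)$ nodes, in which the resulting subdivision $G'$ of $G$ is an induced subgraph. Move the cost of each edge of $G$ to one of its subdividing nodes, and give cost 0 to the other new nodes. It now suffices to choose nodes of $G'$, with costs $c(v)$.

Let $\mathcal P_k$ be the set of routings of $k$ in $G'$. We use the following relaxation.

$$\min \sum_v c(v)y_v$$

$$\sum_{P\in\mathcal P_k}\lambda^k_P=1\qquad\text{for all }k\in K,\tag{1}$$

$$\sum_{P\in\mathcal P_k:\ v\in P}\lambda^k_P\le y_v\qquad\text{for all }k\in K,\ v\in V(G'),\tag{2}$$

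$$\lambda\ge 0,\quad y\ge 0.\tag{3}$$

Denote its optimal value by $z$. Our main result is the following.

**Theorem 2.1** *Fix $t$ and $g$. Consider a feasible instance in which $G$ has Euler genus at most $g$ and every demand has at most $t$ sections. Then*

(i) *there is a solution of cost $O(\log^2 n)\,z$;*

(ii) *such a solution can be found in deterministic polynomial time.*

**Remark 2.2** The basic cut relaxation of [4] cannot replace (1)–(3), because of the familiar crossing obstruction. Take one demand $(w_1,w_2,w_3,w_4)$ and place its terminals on a circle in the order $w_1,w_3,w_2,w_4$. Inside the circle, draw two $w_1$–$w_2$ paths and two $w_3$–$w_4$ paths, crossing at four nodes. Add the edges $w_2w_3$ and $w_4w_1$. All these edges are free. Outside the circle, add an edge $w_1w_2$ of cost 1. The graph is planar and the optimum is 1. The cut relaxation has value 0: put $1/2$ on the four paths and 1 on $w_2w_3$ and $w_4w_1$.

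We rely on two results on disjoint paths. The first is due to Robertson and Seymour [18]. We use it in the form of [13, Theorem 1.4].

**Theorem 2.3** *For every surface $\Sigma$ and integer $q$, there is an integer $p\ge1$ with the following property. Let a graph embedded in $\Sigma$ contain a family of at most $q$ node-disjoint paths, where single nodes count as paths. Suppose that $p$ disjoint cycles of the graph bound discs $\Delta_1\subset\dots\subset\Delta_p$, and that no end of a path is in the interior of $\Delta_p$. Then disjoint paths with the same ends still exist after deleting any node in the interior of $\Delta_1$.*

The second is Theorem 1 of the preprint [19]. It is needed only for part (ii) of Theorem 2.1.

**Theorem 2.4** *Consider an undirected graph with nonnegative rational edge lengths and a fixed number of disjoint pairs of nodes. In deterministic polynomial time, one can find node-disjoint paths of minimum total length joining the pairs, or decide that none exist.*

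# 3 Associated regions and gates

Fix an optimal solution $(\lambda,y)$ of (1)–(3), and put $y_v=0$ outside $G'$. The *weight* of a node set $W$ is $y(W)=\sum_{v\in W}y_v$. If $z=0$, the nodes with $y_v>0$ form a solution of cost 0. So assume $z>0$. Let $\delta\in(0,1)$ be a parameter, to be chosen in Section 5.

**Lemma 3.1** *There is a set $U\subseteq\{v:y_v>0\}$ with $c(U)=O(\delta^{-1}\log N)\,z$ such that every component of $H-U$ has a spanning tree all of whose paths have weight at most $\delta$.*

**Proof.** We use region growing [12]. Choose a node $s$ of the current graph, initially $H$. Let $d(v)$ be the least weight of an $s$–$v$ path in it, ends included. Put

$$V_\rho=\{v:d(v)\le\rho\},\qquad U_\rho=\{v:d(v)-y_v\le\rho<d(v)\},$$

and $f(\rho)=z/N+\int_0^\rho c(U_x)\,dx$. Since $f(\delta/2)\le(N+1)f(0)$, some $\rho\le\delta/2$ satisfies $c(U_\rho)\le\alpha f(\rho)$, where $\alpha=2\delta^{-1}\ln(N+1)$. Hence

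$$c(U_\rho)\le\alpha\Big(z/N+\sum_{v\in V_\rho\cup U_\rho}c(v)y_v\Big).$$

Add $U_\rho$ to $U$, delete $V_\rho\cup U_\rho$, and repeat. Each step deletes its node $s$, so summing gives $c(U)\le2\alpha z$. In the current graph, all neighbours of $V_\rho$ lie in $U_\rho$. Thus the nonempty sets $V_\rho$ are the components of $H-U$. Their shortest path trees have the required property. □

The nodes of $U$ are called *heavy*, the others *light*, and the trees of Lemma 3.1 the *light trees*. Terminals have weight at least 1, so they are heavy.

For a set $Y$ of triangles of $H$, let $\partial Y$ be the subgraph formed by the edges lying in exactly one triangle of $Y$. All its degrees are even. The nodes of the triangles of $Y$ are its *corners*. A corner is *interior* to $Y$ if all triangles containing it belong to $Y$. The other corners are exactly the nodes of $\partial Y$.

Let $S$ be a path of heavy nodes. The *depth* $d_S(v)$ is the least number of heavy nodes outside $S$ on a path from $S$ to $v$, counting $v$. We have the following remarks.

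**Remark 3.2**

(a) If $u$ and $v$ are adjacent, then $d_S(v)\le d_S(u)+1$. If moreover $v$ is light, then $d_S(v)\le d_S(u)$. In particular, the depth is constant on each light tree.

(b) Take $S$ and all light trees. Attach each light tree by one edge to a heavy node of the same depth. Attach each heavy node outside $S$ to a neighbour of smaller depth. This gives a spanning tree $F_S$ of $H$. Along its path from $S$ to any node, the depth never decreases. At each depth, this path has one heavy node and at most one path of a light tree.

(c) For $i\ge1$, let $Y_i(S)$ be the set of triangles having a node of depth less than $i$. By (a), all nodes of $\partial Y_i(S)$ are heavy and have depth $i$.

Let $p$ be given by Theorem 2.3 for $q=3t$. A *nest* consists of $p$ disjoint cycles of heavy nodes bounding closed discs $\Delta_1\subset\dots\subset\Delta_p$. It *surrounds* the nodes in the interior of $\Delta_1$.

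**Remark 3.3** Suppose that a subgraph of $H$ contains a routing of $k$ and a nest whose discs contain no terminal of $k$. Then it still contains a routing of $k$ after any surrounded nodes are deleted.

Indeed, regard each terminal as a one-node path and remove the ends from each path of the routing. This gives at most $3t$ disjoint paths. Their ends are terminals or neighbours of terminals, so none is in the interior of $\Delta_p$. Apply Theorem 2.3 to one node at a time, and put back the edges at the terminals.

**Remark 3.4** Let $A\subset\Sigma$ be a closed disc or annulus, and let $Y$ be a set of triangles in $A$. If every cycle of $\partial Y$ bounds a disc in $A$, then every triangle of $Y$ lies in one of these discs.

To see this, split $\partial Y$ into cycles. The sum modulo 2 of their discs has boundary $\partial Y$, so it is $Y$ or its complement. The complement is excluded because $A\ne\Sigma$. Note also that $A$ embeds in the plane. Hence two discs in $A$ with disjoint boundaries and a common point are nested.

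Fix a heavy node $o$. The *level* of $v$ is $d_{\{o\}}(v)$. Put $F=F_{\{o\}}$, and call its paths starting at $o$ *root paths*. For each level, take a maximal spanning forest of the subgraph induced by the heavy nodes of that level. Let $\Phi$ be the union of these forests.

Put $r=2p+2$. A *region of rank* $j\ge0$ is the node set of a component of the subgraph induced by the levels at least $jr$. Under inclusion, the regions form a tree $R$ with root $V(H)$. The *home* of a node is the smallest region containing it. Every region is the home of some node, so there are at most $N$ regions. Disjoint regions are nonadjacent.

Let $D$ be a region of positive rank. Extend its indicator function linearly over the triangles, and let $\overline D$ be the set of points where the value is at least $1/2$. This is a compact connected surface with nonempty boundary, and the nodes it contains are those of $D$. Define

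$$\beta(D)=\dim H_1(\overline D;\mathbb Z_2)=1-\chi(\overline D).$$

Call $D$ *critical* if $\beta(D)>0$ and every child of $D$ has smaller $\beta$. Call a child $D'$ of $D$ *regular* if $\beta(D')=\beta(D)$. On the sphere, every $\overline D$ is a disc and no region is critical.

**Lemma 3.5**

(i) *We have $\beta(D')\le\beta(D)$ whenever $D'\subseteq D$. There are at most $g^2$ critical regions, and every region with $\beta>0$ contains one.*

(ii) *If $D'$ is a regular child of $D$, the closure of $\overline D\setminus\overline{D'}$ consists of at most $g+1$ disjoint annuli. Each has one boundary circle on the boundary of $\overline D$ and the other on that of $\overline{D'}$.*

(iii) *Let $D$ have rank $j\ge1$ and $\beta(D)=0$. Every $v\in D$ of level at least $jr+p$ is surrounded by a nest whose discs lie in $\overline D$ and whose cycles have levels less than $jr+p$.*

**Proof.** (i) Let $D_1,\dots,D_s$ be disjoint regions of positive rank. A root path never leaves a region it has entered. So the nodes outside these regions induce a connected subgraph, and the disjoint union $\bigcup\overline{D_i}$ has a connected complement in $\Sigma$.

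Suppose that a 1-cycle modulo 2 in this union bounds a 2-chain in $\Sigma$. The coefficient of the 2-chain is constant on the complement. After adding $\Sigma$ if necessary, the 2-chain lies in the union. Thus $\bigoplus H_1(\overline{D_i};\mathbb Z_2)$ injects into $H_1(\Sigma;\mathbb Z_2)$. It follows that $\sum\beta(D_i)\le g$. Nested regions have nested images, so $\beta$ is monotone.

There are therefore at most $g$ minimal regions with $\beta>0$, and they are critical. Each is contained in at most $g$ critical regions, since these have distinct values of $\beta$.

(ii) All neighbours of $D'$ belong to $D$, so $\overline{D'}$ lies in the interior of $\overline D$. Consider a component of the closure of $\overline D\setminus\overline{D'}$. It shares a boundary circle with $\overline{D'}$, since $\overline D$ is connected. It shares one with $\overline D$, since the complement of $\overline{D'}$ is connected. So its Euler characteristic is at most 0, with equality only for an annulus. These characteristics add up to $\chi(\overline D)-\chi(\overline{D'})=0$. Hence all components are annuli. Their number is the number of boundary circles of $\overline D$, which is at most $\beta(D)+1$.

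(iii) Here $\overline D$ is a disc. For $jr\le i<jr+p$, consider the triangles whose nodes all belong to $D$ and have level at least $i$. They include all triangles at $v$. By Remark 3.2(a), their boundary consists of heavy nodes of level $i$. Remark 3.4 gives a cycle of such nodes bounding a disc in $\overline D$ with $v$ in its interior. These $p$ discs are nested. □

We call the annuli in (ii) the *annuli of $D'$*. Their nodes are those of $D\setminus D'$, and they contain all edges and triangles spanned by these nodes. The next lemma cuts each annulus along a cycle. The cycle may be long, but all except $O(1)$ of its heavy nodes are surrounded by one nest.

**Lemma 3.6** *Let $D'$ be a regular child of a region $D$ of rank $j$. There is a subgraph $\gamma(D')$, formed by one cycle in each annulus of $D'$ and having levels less than $(j+1)r$, such that*

(i) *$\gamma(D')=\partial I(D')$, where $I(D')$ is a set of triangles that includes every triangle meeting $D'$ and has all its corners in $D$;*

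(ii) *each cycle consists of at most one path of $\Phi$, of $O(1)$ paths of light trees, and of $O(1)$ further edges;*

(iii) *the inner nodes of this path of $\Phi$, if any, are surrounded by a nest whose discs lie in the same annulus.*

We call $\gamma(D')$ the *gate* of $D'$. The further edges in (ii) are its *joints*, and the nodes in (iii) form its *slit*. Every heavy node of a gate is in the slit or is an end of a joint.

**Proof.** Fix an annulus $A$ of $D'$ and an arc in general position joining its two boundary circles. Call a cycle in $A$ *odd* if it crosses the arc an odd number of times. An odd cycle separates the two circles, and any other cycle bounds a disc in $A$. Parity is additive. So if a connected graph in $A$ has an odd cycle, each of its spanning trees has an odd fundamental cycle.

Put $m=jr+p+1$. The arc starts in a triangle having a node of level less than $jr$. It ends in a triangle whose nodes all have level at least $(j+1)r-1\ge m$. Hence it crosses $\partial Y_m(\{o\})$ an odd number of times. By Remark 3.2(c), $A$ contains an odd cycle of heavy nodes of level $m$. It therefore contains an odd cycle $v_1\dots v_sv_1$ in which $v_1\dots v_s$ is a path of $\Phi$.

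Let $S_i=v_1\dots v_i$ and $V_i=\{v:d_{S_i}(v)\le p\}$. Along a path, the level rises only on entering a heavy node and falls only on leaving one. So the levels in $V_i$ lie between $m-p-1=jr$ and $m+p=(j+1)r-1$. As $H[V_i]$ is connected, it lies in $A$.

Choose the least $i$ such that $H[V_i]$ has an odd cycle. It exists, since $i=s$ qualifies. The tree $F_{S_i}$ restricts to a spanning tree of $H[V_i]$. Take an odd fundamental cycle of this tree as the cycle of the gate in $A$. It consists of one non-tree edge, parts of two tree paths towards $S_i$, and possibly a subpath of $S_i$. Remark 3.2(b) gives (ii).

If the subpath of $S_i$ has inner nodes, they belong to $S_{i-1}$. By the choice of $i$, every cycle of $H[V_{i-1}]$ bounds a disc in $A$. For $h=1,\dots,p$, the corners of $Y_h(S_{i-1})$ lie in $V_{i-1}$. By Remarks 3.2(c) and 3.4, some cycle of heavy nodes with $d_{S_{i-1}}=h$ bounds a disc in $A$ containing $v_1$. This cycle misses $S_{i-1}$, so the whole of $S_{i-1}$ is in the interior of the disc. These $p$ cycles form a nest, which proves (iii).

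Finally, extend $\overline{D'}$ through each annulus up to the chosen cycle. The resulting surface is bounded by $\gamma(D')$, so it is the union of a set $I(D')$ of triangles. It lies in $\overline D$ and has $D'$ in its interior. This proves (i). □

We fix one gate for every regular region. These choices are the same for all demands.

# 4 Decomposition into pieces

A *piece* is a pair $(Q,Z)$ of disjoint node sets. We call $Q$ its *core* and the nodes of $Z$ its *portals*. This section proves the following theorem, whose constants do not depend on $\delta$.

**Theorem 4.1** *With each demand $k$ one can associate a family $\mathcal Q_k$ of $O(\log N)$ pieces and a set $W_k$ of light nodes such that the following hold.*

(i) *Each piece has $O(1)$ portals. The cores in $\mathcal Q_k$ are pairwise disjoint and nonadjacent, and contain no terminal of $k$.*

(ii) *$y(W_k)=O(\delta\log N)$.*

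(iii) *For every routing $P$ of $k$, there is a routing $P'$ of $k$ in $H[U\cup V(P)]$ with the following property. If $P'$ avoids $W_k$, then all its light nodes lie in cores of $\mathcal Q_k$, and, for each $(Q,Z)\in\mathcal Q_k$, every node of $P'$ outside $Q$ and adjacent to $Q$ belongs to $Z$.*

(iv) *Every node lies in the cores of $O(\log N)$ distinct pieces of $\bigcup_{k\in K}\mathcal Q_k$.*

## 4.1 Clusters and canonical paths

We need a weighted form of a standard clustering of trees (compare [2]). In a rooted tree $\mathcal T$, let $\mathcal T_a$ consist of $a$ and its descendants.

**Lemma 4.2** *Let $\mathcal T$ be a rooted tree with at most two children per node and positive node values $\omega$. Put $h(x)=1+\log(\omega(\mathcal T)/\omega(x))$. There is a family of node sets, called clusters, each of the form $\{a\}$, $\mathcal T_a$, or $\mathcal T_a\setminus\mathcal T_b$ with $b$ below $a$, such that*

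(i) *each node $x$ lies in $O(h(x))$ clusters;*

(ii) *for every nonempty node set $M$, the tree can be partitioned into $O(\sum_{x\in M}h(x))$ clusters, including $\{x\}$ for each $x\in M$.*

**Proof.** Start with the whole tree, and split each cluster $C$ that is not a singleton. Choose a lowest node $x\in C$ with $\omega(\mathcal T_x\cap C)>\omega(C)/2$. If $C=\mathcal T_a\setminus\mathcal T_b$, restrict this choice to the path from $a$ to the parent of $b$. Split $C$ into $\{x\}$ and the at most three components of $C-x$.

These sets have the allowed forms. Each component has value at most $\omega(C)/2$, with one possible exception: a full subtree hanging off the path in the restricted case. So the value halves at least every two splits until a singleton is reached. This gives (i). For (ii), split only the clusters meeting $M$. □

We apply the lemma in two ways.

First, make $R$ binary by inserting auxiliary nodes, and take $\omega=1$. A *canonical path* is either a single region or, for a cluster $\mathcal T_a\setminus\mathcal T_b$, the sequence of regions on the path from $a$ to the parent of $b$.

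**Remark 4.3** Every downward path of $R$ splits into $O(\log N)$ canonical paths. Indeed, let $M$ consist of its two ends. A nonsingleton cluster of the partition that meets the path contains neither end. It is therefore of the form $\mathcal T_a\setminus\mathcal T_b$ with $a$ and $b$ on the path.

Moreover, a node $v$ of $H$ belongs to $D_1\setminus D_s$ for only $O(\log N)$ canonical paths $D_1,\dots,D_s$. This is because the corresponding cluster contains the home of $v$.

Second, choose a spanning tree $F^*$ of the dual of $H$ that crosses no edge of $F$. By Euler's formula, at most $g$ edges of $H$ are neither in $F$ nor crossed by $F^*$. The nodes of $F^*$ are the triangles, and its degrees are at most 3. Root it at a leaf.

For each region $B$, define values $\omega_B$ as follows. Spread a total value 1 evenly over the triangles. Then, for each regular child or grandchild $D'$ of $B$, add $|D'|/|B|$ to every triangle containing a joint of $\gamma(D')$. The total value is $O(1)$. The clusters of $F^*$ given by Lemma 4.2 are called the *$B$-clusters*. For a given $B$, each triangle lies in $O(\log N)$ of them.

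**Remark 4.4** If $C$ is a $B$-cluster, the nodes of $\partial C$ lie on at most $2g+6$ root paths. Indeed, at most three edges of $F^*$ leave $C$, so $\partial C$ has at most $g+3$ edges outside $F$. Its degrees are even, so it is the sum modulo 2 of the fundamental cycles of these edges.

## 4.2 The cells of a demand

Fix a demand $k$. Let $R_k$ be the smallest subtree of $R$ containing the root, the critical regions and the homes of the terminals of $k$. Call these regions *special*, together with those having at least two children in $R_k$. There are $O(1)$ special regions. The other regions of $R_k$ are called *ordinary*.

An ordinary region $D$ has exactly one child $D^+$ in $R_k$, and $D\setminus D^+$ contains no terminal of $k$. The sets $D\setminus D^+$ are pairwise disjoint.

Moreover, $D^+$ is regular. This is clear if $\beta(D)=0$. Otherwise, since $D$ is not critical, it has a child with the same positive $\beta$. That child contains a critical region, so it belongs to $R_k$ and equals $D^+$.

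The ordinary regions form $O(1)$ downward paths. Split these into $O(\log N)$ canonical paths. On each canonical path $D_1,\dots,D_s$, *select* $D_1$, $D_s$ and, if $s\ge2$, also $D_{s-1}$. Delete from $R_k$ the edge $DD^+$ for each selected $D$. The corresponding gates $\gamma(D^+)$ are the *gates of $k$*. They are pairwise disjoint. Each remaining component of $R_k$ is of one of three kinds:

- a path $D_2,\dots,D_{s-1}$ inside one of the canonical paths, which we call *long*;
- one of $O(\log N)$ further components formed by a single ordinary region;
- one of $O(1)$ components containing special regions, whose other regions are children of special ones.

We call the last two kinds *short*. A short component has at most $L$ regions, for a constant $L$.

For a component $J$ with top region $D_J$, define its *cell*

$$\Omega_J=I(D_J)\setminus\bigcup_{D\in J\text{ selected}}I(D^+),$$

where $I(V(H))$ is the set of all triangles. By Lemma 3.6(i), the sets $I(D^+)$ are nested along downward paths of $R_k$, and disjoint for disjoint regions $D$. So the cells partition the triangles. The boundary $\partial\Omega_J$ is the union of the $O(1)$ gates corresponding to the deleted edges at $J$. No node of a gate of $k$ is interior to a cell.

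A terminal whose home is in $J$ belongs to $D_J$ and to no selected region of $J$. It is therefore interior to $\Omega_J$. In that case $J$ is of the third kind.

Let $J$ be short. Its *base* $B$ is the parent of $D_J$, or the root if $D_J$ is the root. All corners of $\Omega_J$ lie in $B$. If $B$ has rank $j$, the *window of $B$* is the set of nodes of $B$ of level less than $(j+L+1)r+p$. It spans $O(1)$ levels. It contains the nodes of $\partial\Omega_J$, whose levels are less than $(j+L+1)r$. The corners of $\Omega_J$ outside the window are called *deep*.

**Lemma 4.5** *For every routing $P$ of $k$, the graph $H[U\cup V(P)]$ contains a routing $P'$ of $k$ that avoids the slits of the gates of $k$ and the deep nodes of all short cells.*

**Proof.** The annuli containing the gates of $k$ have no common node and contain no terminal of $k$. By Lemma 3.6(iii) and Remark 3.3, we can delete the slits one annulus at a time.

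Now let $v$ be a deep node of $\Omega_J$, with $B$ and $j$ as above. Let $D^*$ be the region of rank $j+L+1$ containing $v$. It is connected and misses $\partial\Omega_J$, so all its nodes are interior to $\Omega_J$.

We claim that $D^*\notin R_k$. Otherwise $D^*$ is a descendant of $D_J$, since $D^*\subseteq B$. Its rank is too large for it to belong to $J$. Hence $D^*\subseteq D^+$ for some selected $D\in J$. All triangles at $v$ then lie in $I(D^+)$, a contradiction.

Thus $D^*$ contains no terminal of $k$, and $\beta(D^*)=0$. By Lemma 3.5(iii), $v$ is surrounded by a nest in $\overline{D^*}$ whose cycles lie in the window. The nodes of these cycles are interior to $\Omega_J$ and are not deep, so none of them is ever deleted. Remark 3.3 lets us delete all deep nodes in turn. □

## 4.3 Proof of Theorem 4.1

*Construction.* We divide the cells into *parts*, each of which gives one piece.

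A long cell is a single part. Its core is the set of its interior nodes. Its portals are the heavy nodes of its two gates outside their slits.

Consider a short cell $\Omega_J$ with base $B$. *Mark* the triangles containing a joint of a gate in $\partial\Omega_J$. Also mark one triangle at each terminal whose home is in $J$. By Lemma 4.2, partition all triangles into $B$-clusters so that each marked triangle is a singleton. No corner of a marked triangle is interior to any of these clusters.

The parts of $\Omega_J$ are its nonempty intersections $X=\Omega_J\cap C$ with these clusters. The core of $X$ consists of the interior nodes of $X$ in the window of $B$. Its portals are the heavy nodes of $\partial C$ in that window.

Let $W_k$ consist of the light nodes on the gates of $k$ and, for each part $\Omega_J\cap C$, the light nodes of $\partial C$ in the corresponding window.

*Number of pieces.* There are $O(\log N)$ long cells. Each of the $O(1)$ cells of the third kind has $O(1)$ marked triangles, and hence $O(\log N)$ parts.

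Let $J=\{D\}$ be of the second kind, with base $B$. Its gates are $\gamma(D)$ and $\gamma(D^+)$, which belong to a child and a grandchild of $B$. By the choice of $\omega_B$, its number of parts is

$$O\Big(1+\log\frac{|B|}{|D|}+\log\frac{|D|}{|D^+|}\Big).$$

Along a downward path, each of the two logarithmic terms sums to at most $\log N$. The ordinary regions form $O(1)$ such paths, so $|\mathcal Q_k|=O(\log N)$.

*Properties (i) and (ii).* A gate has $O(1)$ heavy nodes outside its slit, and its light nodes have weight $O(\delta)$. By Remarks 4.4 and 3.2(b), the portion of $\partial C$ in a window has $O(1)$ heavy nodes and light weight $O(\delta)$. This bounds the number of portals and proves (ii).

Nodes interior to different parts are distinct and nonadjacent. Each terminal is a corner of a triangle marked for its cell, so it lies in no core. This proves (i).

*Property (iii).* Take $P'$ from Lemma 4.5, and suppose that it avoids $W_k$. Let $v\in V(P')$ be a corner of a part $X$, outside the core of $X$. It suffices to show that $v$ is a portal of $X$. Indeed, portals are heavy, and every neighbour of the core is a corner of $X$.

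As $v$ is not deep, it is not interior to $X$. If $v$ lies on a gate of $k$, it is heavy and outside the slit, so it is an end of a joint. This settles the case where $X$ is a long cell.

Let $X=\Omega_J\cap C$. If $v\in\partial\Omega_J$, then $v$ is a corner of a marked triangle, so it is not interior to $C$. Otherwise $v$ is interior to $\Omega_J$, and again it is not interior to $C$. Thus $v$ lies on $\partial C$ and in the window. Since $v\notin W_k$, it is heavy, and hence a portal.

*Property (iv).* The piece of a long cell is determined by its canonical path $D_1,\dots,D_s$, and its core lies in $D_1\setminus D_s$. By Remark 4.3, each node lies in $O(\log N)$ such cores.

Now consider the pieces of short cells. A node $v$ lies in the windows of $O(1)$ regions $B$. For each of them, $v$ is interior to $O(\log N)$ of the $B$-clusters $C$. The pair $(B,C)$ determines the portal set $Z$. So it suffices to show that, for fixed $(B,C)$, only $O(1)$ parts $X=\Omega_J\cap C$ occur over all demands.

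This is clear if $C$ is a singleton. Otherwise $C$ is a subtree of $F^*$ with no marked triangle. Let $E_C$ be the set of edges of $H$ crossed by this subtree. The set $X$ is determined by $E_C\cap\partial\Omega_J$ and by whether one fixed triangle of $C$ belongs to $X$.

Take $e\in E_C\cap\partial\Omega_J$. It is not in a light tree, since $e\notin F$. It is not a joint, since its triangles are unmarked. So it lies on the path of $\Phi$ in some cycle of a gate. The ends of that path are ends of joints, and hence are not interior to $C$. Follow the path from $e$ in both directions up to the first nodes $u,u'$ that are not interior to $C$. These nodes are corners of $C$, are heavy, and lie in the window. Thus $u,u'\in Z$.

Since $\Phi$ is a forest, the path $\Phi[u,u']$ is determined by its ends. We have shown that

$$E_C\cap\partial\Omega_J=E_C\cap\bigcup\{\Phi[u,u']:\ u,u'\in Z,\ \Phi[u,u']\subseteq\partial\Omega_J\}.$$

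The right-hand side is determined by a set of pairs of portals. There are therefore at most $2^{1+|Z|^2}=O(1)$ possibilities for $X$. □

# 5 Approximation results

We can now round the solution $(\lambda,y)$.

**Proof of Theorem 2.1(i).** By Theorem 4.1(ii), we can choose $\delta$ of order $1/\log N$ so that $y(W_k)\le1/4$ for all $k$. Buy all heavy nodes. By Lemma 3.1, this costs $O(\log^2N)\,z$.

For a demand $k$, draw a routing $P$ with probability $\lambda^k_P$, and let $P'$ be given by Theorem 4.1(iii). Every light node of $P'$ belongs to $P$. Hence, by (2),

$$\Pr[v\in P']\le y_v\qquad\text{for every light node }v.\tag{4}$$

Call the outcome *clean* if $P'$ avoids $W_k$. This has probability at least $3/4$.

Consider a clean outcome and a piece $(Q,Z)\in\mathcal Q_k$. The routing $P'$ visits $Q$ along subpaths having both ends in $Z$ and a nonempty interior in $Q$. We call them its *passages*. The *trace* of $P'$ on the piece is the multiset of their pairs of ends. A pair occurs at most once per section, so a piece has at most $\theta=O(1)$ possible traces. Let $\mu=O(\log N)$ bound all the sizes $|\mathcal Q_k|$, and put $\eta=1/(4\mu\theta)$.

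Call a trace on a piece $(Q,Z)$ *frequent* if, for some demand $k$ with $(Q,Z)\in\mathcal Q_k$, the outcome is clean and has this trace with probability at least $\eta$. For each frequent trace, choose one such demand. By (4) and averaging, in one of these outcomes the light nodes of $P'$ in $Q$ cost at most

$$\eta^{-1}\sum_{v\in Q}c(v)y_v .$$

Buy these nodes and record the passages of that outcome. By Theorem 4.1(iv), all these purchases together cost at most

$$\theta\,\eta^{-1}\,O(\log N)\,z=O(\log^2N)\,z .$$

It remains to route each demand $k$ through bought nodes. The probability that its outcome is clean and has a non-frequent trace on some piece of $\mathcal Q_k$ is at most $\mu\theta\eta=1/4$. So some clean outcome $P'$ has only frequent traces.

In each piece of $\mathcal Q_k$, replace the passages of $P'$ by the recorded passages with the same ends. The recorded passages have disjoint interiors within the core. The cores are disjoint, nonadjacent and free of terminals of $k$. Hence the result is again a routing of $k$. Its nodes in the cores have been bought, and its other nodes are heavy.

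All bought nodes satisfy $y_v>0$, and $G'$ is an induced subgraph of $H$. So these routings lie in $G'$. Their union gives a solution in $G$ of cost $O(\log^2n)\,z$. □

**Proof of Theorem 2.1(ii).** The dual of (1)–(3) maximizes $\sum_k\alpha_k$ subject to $\pi\ge0$ and

$$\sum_k\pi^k_v\le c(v)\quad\text{for all }v,\qquad \alpha_k\le\sum_{v\in P}\pi^k_v\quad\text{for all }k\in K,\ P\in\mathcal P_k.$$

To separate these constraints, we need a routing of $k$ of least total $\pi^k$. Replace each terminal by one copy for each section ending there, all copies having the same neighbours. Give each edge $uv$ the length $(\pi^k_u+\pi^k_v)/2$. Routings become systems of at most $t$ node-disjoint paths, and their length differs from their total $\pi^k$ by a constant. Theorem 2.4 thus solves the separation problem. The ellipsoid method [15] then yields, in polynomial time, an optimal solution of (1)–(3) with polynomially many positive variables.

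The constructions of Sections 3 and 4 take polynomial time. They use only shortest paths, spanning trees, Euler characteristics and crossing parities. For each routing $P$ with $\lambda^k_P>0$, we find $P'$ by applying Theorem 2.4 to the graph left in Lemma 4.5. All the probabilities above are then explicit sums of polynomially many terms. So the frequent traces and their cheapest outcomes can be found by enumeration. □

The next theorem shows that the ratio cannot be brought arbitrarily close to 1.

**Theorem 5.1** *The MSOND problem on planar graphs with four terminals per demand and costs in $\{0,1\}$ is at least as hard to approximate as Vertex Cover. In particular, it is NP-hard to approximate within a factor 1.36.*

**Proof.** Consider a Vertex Cover instance. Create two nodes $a$ and $b$. For each vertex $i$, create nodes $u_i,v_i$, edges $au_i$, $av_i$, $u_iv_i$, $v_ib$ of cost 0, and an edge $u_ib$ of cost 1. Each gadget is a 4-cycle $au_ibv_i$ with the chord $u_iv_i$. The gadgets can be drawn side by side between $a$ and $b$, so the graph is planar. For each edge $ij$, create the demand $(u_i,v_i,u_j,v_j)$.

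A cycle through these terminals consists of one $a$–$b$ path in gadget $i$ and one in gadget $j$. Without $u_ib$ and $u_jb$, the only such cycle is $au_iv_ibv_ju_ja$, which has the wrong order. With $u_jb$, the cycle $au_iv_ibu_jv_ja$ has the right order. The case of $u_ib$ is symmetric.

Thus a set of edges of cost 1, together with the free edges, is feasible exactly when it corresponds to a vertex cover. The factor 1.36 follows from [8]. □

# 6 Concluding remarks

We have shown that, for bounded genus and demands of bounded size, arbitrarily many ordered cycles can be routed within a factor $O(\log^2n)$ of the optimal shared cost. The same holds for any other bounded system of disjoint paths. The algorithm is of theoretical interest: its constants inherit the large bound of Theorem 2.3, and the degree of its running time grows with $t$.

Two questions remain open. The first is whether planar graphs admit a constant ratio for each fixed $t$, which Theorem 5.1 does not exclude. The second is whether a polylogarithmic ratio holds in arbitrary graphs, including the complete graphs used for the polyhedral study in [4]. Our proof does not cover that case. The rounding in Section 5 uses the surface only through Theorem 4.1, so an analogue of that theorem would suffice.
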